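\documentclass{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage[round]{natbib}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}[lemma]{Theorem}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\nnz}{\mathrm{nnz}}
\newcommand{\col}{\mathrm{col}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\E}{\mathbb{E}}

\title{A Short Proof of Sublinear Time Regression for Structured Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give an elementary, self-contained proof of a theorem of Shi and Woodruff: least squares regression on $A\in\R^{n\times d}$ can be solved to within a factor $1+\epsilon$, with probability $1-\delta$, in time $O((T(A)\log n+\poly(d\log n/\epsilon))\log(1/\delta))$, where $T(A)$ is the cost of one product $Ay$. We split the rows into $O(\log n)$ layers, using three matrix-vector products per layer, and sample uniformly from each layer. The analysis consists of the inequalities $1-x\le e^{-x}\le 1/(1+x)$, a symmetry argument, and one variance computation. It needs no matrix Chernoff bound, no Johnson--Lindenstrauss lemma, and no intermediate spectral approximations. The method extends to $\ell_p$-regression for every constant $p\ge1$, without Lewis weights.
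\end{abstract}

\section{Introduction}
Many randomized algorithms in numerical linear algebra first replace a tall matrix $A$ by a short matrix $SA$, and then solve the problem on $SA$. The standard example is least squares regression. Here the input is $A\in\R^{n\times d}$ and $b\in\R^n$, and the task is to find $\hat x$ with
\begin{equation}\label{eq:goal}
\|A\hat x-b\|_2\le(1+\epsilon)\min_x\|Ax-b\|_2 .
\end{equation}
A sparse random $S$ achieves this in time $O(\nnz(A))+\poly(d/\epsilon)$, where $\nnz(A)$ counts the non-zero entries \citep{cw13}.

For structured matrices one can do better, because the time $T(A)$ to compute a product $Ay$ may be far below $\nnz(A)$. \citet{asw13} exploited this for Vandermonde matrices. The main theorem of \citet[Theorem 1]{sw19} applies to every matrix: it obtains \eqref{eq:goal} in a time whose leading term is $T(A)\log n$.

Their proof implements the {\sc Repeated Halving} algorithm of \citet{clmmps15} with matrix-vector products. That algorithm recursively approximates a random half of the rows, uses the result to estimate all leverage scores, and samples by these estimates. Its correctness rests on a matrix Chernoff bound, the Johnson--Lindenstrauss lemma, a bound on the sum of the estimates, and an induction that carries a spectral approximation through the recursion. Later work has compared this algorithm with others on Toeplitz problems \citep{eds21} and has treated $\ell_p$-regression on structured matrices for large $p$ \citep{mmmwz22}, but we know of no simpler proof of the theorem. This leads to the question we study: {\it does regression in time $T(A)\log n$ require accurate leverage score estimates and matrix concentration?}

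\medskip
{\bf Our Contributions.}
We show that it requires neither.
\begin{itemize}
\item {\it Least Squares Regression:} We prove the theorem of Shi and Woodruff as stated, for $A$ of any rank and condition number (Theorem~\ref{thm:main}). The proof consists of Lemmas~\ref{lem:round} and~\ref{lem:sample} and uses only basic linear algebra and probability.
\item {\it $\ell_p$-Regression:} A small change to the algorithm gives their $O(T(A)\log n+\poly(d/\epsilon))$ bound for every constant $p\ge1$ (Theorem~\ref{thm:lp}). This extension uses a few textbook facts, and the least squares proof does not depend on it.
\end{itemize}
The new proof also justifies the single logarithm in $T(A)\log n$. The implementation in \citet{sw19} multiplies by $O(\log n)$ vectors at each of $O(\log n)$ levels, so a direct count gives $O(\log^2 n)$ products. Ours uses three products per level. The theorem leaves its polynomial term unspecified. Ours is $O(d^4\log^2 n/\epsilon^2)$, which is larger than the one itemized in their discussion. We do not treat their separate results on low rank approximation and kernels.

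\medskip
{\bf Applications.}
Since the algorithm only computes products $Ay$ and reads a few rows, it covers the same matrices as before, including Toeplitz matrices and their sparse perturbations. Section~\ref{sec:app} records the bound for autoregression.

\medskip
{\bf Our Techniques.}
Uniform sampling from a set of $m$ rows works well if their leverage scores $\tau_i$ are at most about $d/m$. We therefore try to peel off such rows. When $m$ rows remain, we draw $O(d)$ of them and test, with three random vectors, which rows are combinations of the drawn rows with small coefficients. The rows that pass form the next layer. In expectation at least half of the rows pass.

Such a cheap test makes mistakes, and we do not try to prevent them. We show instead that row $i$ passes with probability $O(d/(m\tau_i))$. If it passes, it adds at most $m\tau_i^2$ to the variance of a uniform sample. The product of these two quantities is $O(d\tau_i)$, which sums to $O(d^2)$ over all rows. This cancellation is the new step. It removes the need for any estimate that holds for all rows at once.

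The other ingredients have earlier sources. The closest is \citet{clmmps15}, who showed that a uniform sample represents most rows of a matrix. Lemma~\ref{lem:round}(a) adapts the symmetry argument of their Theorem~1, and the use of a random kernel vector also follows that paper. Estimating leverage scores by random projection goes back to \citet{ss08} and \citet{dmmw12}. \citet{lmp13} and \citet{cckw22} use a constant number of Gaussian vectors for this, and pay for a bound on every row with an oversampling factor that is a small power of $n$. Repeatedly removing the points that a uniform sample serves well is a standard idea in clustering \citep{mp04,fl11}, as is uniform sampling within the parts of a partition \citep{chen09}. \citet{vx12} bound sensitivities by peeling. The variance computation is that of \citet{dkm06}.

\section{Fast Algorithms Based on Peeling}
We work in the model that the algorithm of \citet{sw19} uses. Real arithmetic is exact. Reading an entry of the input, drawing a uniform index, and drawing a Gaussian each take constant time. We have $T(A)\ge n$, the time to write down $Ay$. Logarithms in running times are taken to be at least $1$.

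Let $k=d+1$, let $C=[A,b]$, and let $c_1,\dots,c_n$ be the rows of $C$, regarded as row vectors. We look for a matrix $S$ that selects and rescales a few rows and satisfies
\begin{equation}\label{eq:embed}
\bigl|\,\|SCy\|_2^2-\|Cy\|_2^2\,\bigr|\le\tfrac{\epsilon}{2}\|Cy\|_2^2\qquad\text{for all }y\in\R^k .
\end{equation}
This suffices. Each residual $Ax-b$ has the form $Cy$, so a minimizer $\hat x$ of $\|S(Ax-b)\|_2$ satisfies, for every $x$,
\[
(1-\tfrac\epsilon2)\|A\hat x-b\|_2^2\le\|S(A\hat x-b)\|_2^2\le\|S(Ax-b)\|_2^2\le(1+\tfrac\epsilon2)\|Ax-b\|_2^2 .
\]
Since $(1+\frac\epsilon2)/(1-\frac\epsilon2)\le(1+\epsilon)^2$ for $0<\epsilon<1$, we get \eqref{eq:goal}.

\medskip
\noindent{\bf The {\sc Peeling} Algorithm.}
Set
\[
s=2k,\qquad R=\lceil\log_2(4n)\rceil,\qquad r=\lceil16Rsk/\epsilon^2\rceil .
\]
All draws below use fresh randomness and are made with replacement, and $B^+$ is the pseudoinverse of $B$. If $I$ becomes empty, the loop stops and the remaining layers are empty.

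\begin{algorithm}[H]
\caption{Peeling}
\begin{algorithmic}[1]
\State $I\gets\{1,\dots,n\}$
\For{$t=1,\dots,R$}
\State Draw $s$ uniform indices from $I$, and stack the corresponding rows of $C$ into $B\in\R^{s\times k}$
\State Draw a standard Gaussian vector $z$ in $\ker B$ and a standard Gaussian matrix $G\in\R^{s\times2}$
\State $L_t\gets\{i\in I:\ c_iz=0\text{ and }\|c_iB^+G\|_2^2\le2\}$, and $I\gets I\setminus L_t$
\EndFor
\State Draw $r$ uniform indices $i$ from each non-empty $L_t$, and for each give $S$ the row $\sqrt{|L_t|/r}\;e_i^T$
\State \Return $S$
\end{algorithmic}
\end{algorithm}

\noindent{\bf Leverage Scores.}
These appear only in the analysis. Let $M$ be a matrix with $k$ columns, and let the columns of $U$ be an orthonormal basis of its column space $\col(M)$. The leverage score $\tau_i(M)$ is the squared norm of the $i$-th row of $U$. By Cauchy--Schwarz, and since $\|U\|_F^2=\mathrm{rank}(M)$,
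\begin{equation}\label{eq:lev}
\tau_i(M)=\max\{v_i^2:\ v\in\col(M),\ \|v\|_2\le1\},\qquad\sum_i\tau_i(M)\le k .
\end{equation}
We write $\tau_i$ for $\tau_i(C)$.

\medskip
\noindent{\bf One Round.}
Fix the non-empty set $I$ at the start of a round, and let $L$ be the layer that the round produces. If $c_i$ lies in the row space of $B$, put $\alpha_i=c_iB^+$, so that $c_i=\alpha_iB$, and put $\lambda_i=\|\alpha_i\|_2^2$. Otherwise put $\lambda_i=\infty$. For $i\in I$ we have
\begin{equation}\label{eq:test}
\Pr[\,i\notin L\mid B\,]=e^{-1/\lambda_i},
\end{equation}
where the right side is $0$ for $\lambda_i=0$ and $1$ for $\lambda_i=\infty$. Indeed, if $\lambda_i=\infty$ then $c_i$ is not orthogonal to $\ker B$, so $c_iz\ne0$ almost surely. Otherwise $c_iz=0$, and $\|\alpha_iG\|_2^2$ is distributed as $\lambda_i\|g\|_2^2$ for a standard Gaussian $g\in\R^2$, for which $\Pr[\|g\|_2^2>x]=e^{-x/2}$.

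\begin{lemma}\label{lem:round}
{\rm(a)} $\E|I\setminus L|\le k|I|/s$. \quad {\rm(b)} $\tau_i\Pr[i\in L]\le s/|I|$ for every $i\in I$.
\end{lemma}
\begin{proof}
(a) Choose $i\in I$ uniformly, independently of the round, and append $c_i$ to $B$ as a last row to form $M$. We claim that $\tau_{s+1}(M)\ge e^{-1/\lambda_i}$. This is trivial if $\lambda_i=0$. If $\lambda_i=\infty$, some $y$ has $By=0$ and $c_iy=1$, so $\tau_{s+1}(M)=1$ by \eqref{eq:lev}. Otherwise, $\alpha_i^T=(B^+)^Tc_i^T$ lies in $\col(B)$, say $\alpha_i^T=By$. Then $\|By\|_2^2=\lambda_i$ and $c_iy=\alpha_iBy=\lambda_i$, so
\[
\tau_{s+1}(M)\ge\frac{(c_iy)^2}{\|My\|_2^2}=\frac{\lambda_i^2}{\lambda_i+\lambda_i^2}=\frac1{1+1/\lambda_i}\ge e^{-1/\lambda_i}.
\]
The $s+1$ rows of $M$ are independent and identically distributed, so their leverage scores have equal means. These scores sum to at most $k$. By \eqref{eq:test}, $\E|I\setminus L|/|I|\le\E\tau_{s+1}(M)\le k/(s+1)$.

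(b) By \eqref{eq:lev}, there is a vector $y$, not depending on $B$, with $\|Cy\|_2\le1$ and $(c_iy)^2=\tau_i$. If $0<\lambda_i<\infty$, then $\tau_i=(\alpha_iBy)^2\le\lambda_i\|By\|_2^2$, and hence
\[
\tau_i\Pr[\,i\in L\mid B\,]=\tau_i\,(1-e^{-1/\lambda_i})\le\tau_i/\lambda_i\le\|By\|_2^2 .
\]
The left side vanishes if $\lambda_i=\infty$, and also if $\lambda_i=0$, since then $c_i=0$. Now average over $B$, using $\E\|By\|_2^2=\frac{s}{|I|}\sum_{j\in I}(c_jy)^2\le s/|I|$.
\end{proof}

\noindent{\bf Sampling.}
Part (a) shows that the layers are likely to cover all rows, and part (b) bounds the variance of the final sample.

\begin{lemma}\label{lem:sample}
The matrix $S$ satisfies \eqref{eq:embed} with probability at least $1/2$.
\end{lemma}
\begin{proof}
Apply Lemma~\ref{lem:round} to each round, conditioned on the earlier rounds. By (a), the expected number of rows in no layer is at most $n2^{-R}\le1/4$. So the layers partition $\{1,\dots,n\}$ with probability at least $3/4$. By (b), a round that starts from $I$ satisfies
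\begin{equation}\label{eq:cancel}
\E\Bigl[\,|L|\sum_{i\in L}\tau_i^2\Bigr]\le|I|\sum_{i\in I}\tau_i^2\Pr[i\in L]\le s\sum_{i\in I}\tau_i\le sk .
\end{equation}

Let the columns of $U$ be an orthonormal basis of $\col(C)$, let $u_i$ be the $i$-th row of $U$, and put
\[
\Delta=(SU)^T(SU)-\sum_t\sum_{i\in L_t}u_i^Tu_i .
\]
An index $i$ drawn from $L_t$ contributes the term $\frac{|L_t|}{r}u_i^Tu_i$ to $(SU)^T(SU)$. Given the layers, these terms are independent. Each has mean $\frac1r\sum_{i\in L_t}u_i^Tu_i$ and, since $\|u_i^Tu_i\|_F=\tau_i$, expected squared Frobenius norm $\frac{|L_t|}{r^2}\sum_{i\in L_t}\tau_i^2$. Thus $\Delta$ is their centered sum. Adding their variances and then averaging over the layers with \eqref{eq:cancel}, we get
\[
\E\|\Delta\|_F^2\le\frac1r\sum_t\E\Bigl[\,|L_t|\sum_{i\in L_t}\tau_i^2\Bigr]\le\frac{Rsk}{r}\le\frac{\epsilon^2}{16}.
\]
By Markov's inequality, $\|\Delta\|_F\le\epsilon/2$ with probability at least $3/4$.

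With probability at least $1/2$ both events occur, and then $\Delta=(SU)^T(SU)-U^TU$. Writing $Cy=Uh$, the left side of \eqref{eq:embed} is $|h^T\Delta h|\le\frac\epsilon2\|h\|_2^2=\frac\epsilon2\|Cy\|_2^2$.
\end{proof}

\noindent{\bf Running Time.}
A round reads $s$ rows and computes $B^+G$ and $z$ in $O(d^3)$ time; one can take $z=g-B^+Bg$ for a standard Gaussian $g\in\R^k$. It then multiplies $C$ by $z$ and by the two columns of $B^+G$, and scans the results. This takes $3T(A)+O(n)=O(T(A))$ time. The final problem has at most $Rr=O(d^2\log^2n/\epsilon^2)$ rows, so the normal equations solve it in $O(d^4\log^2n/\epsilon^2)$ time. One run therefore costs
\begin{equation}\label{eq:time}
O\bigl(T(A)\log n+d^4\log^2n/\epsilon^2\bigr).
\end{equation}

\begin{theorem}[Shi and Woodruff]\label{thm:main}
Let $A\in\R^{n\times d}$, $b\in\R^n$ and $\epsilon,\delta\in(0,1)$. A vector $\hat x$ that satisfies $\|A\hat x-b\|_2\le(1+\epsilon)\min_x\|Ax-b\|_2$ with probability at least $1-\delta$ can be computed in time
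\[
O\bigl((T(A)\log n+\poly(d\log n/\epsilon))\log(1/\delta)\bigr).
\]
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:sample}, one run yields \eqref{eq:goal} with probability at least $1/2$, in time \eqref{eq:time}. Make $\lceil\log_2(1/\delta)\rceil$ independent runs, compute each residual with one more product, and return the solution with the smallest residual. The probability that all runs fail is at most $\delta$.
\end{proof}

The same proof gives slightly more. For an integer $\kappa\ge2$ we may take $s=\kappa k$ and $R=\lceil\log_\kappa(4n)\rceil$, since then $n\kappa^{-R}\le1/4$. With $\kappa=\Theta(\log n)$, a run needs only $O(\log n/\log\log n)$ products, and the additive term is still $\poly(d\log n/\epsilon)$.

\medskip
\noindent{\bf $\ell_p$-Regression.}
Fix a constant $p\ge1$ and put $q=\lceil p/2\rceil$. We make three changes to {\sc Peeling}. We take $s=2qk$ and a larger $r$, chosen below. In each round we repeat the test $q$ times, with the same $B$ and independent pairs $(z,G)$, and a row joins the layer only if it passes every time. Finally, we scale the rows of $S$ by $(|L_t|/r)^{1/p}$ in place of $(|L_t|/r)^{1/2}$.

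Let $V=\{v\in\col(C):\|v\|_p\le1\}$. Leverage scores are replaced by the sensitivities $\sigma_i=\max_{v\in V}|v_i|^p$ \citep{ls10}. We bound their sum with a well-conditioned basis, as in \citet{ddhkm09}. Choose a basis $w^1,w^2,\ldots\in V$ of $\col(C)$ that spans a parallelepiped of maximum volume (an Auerbach basis). By Cramer's rule, every $v\in V$ has coordinates in $[-1,1]$ in this basis. Hence
\begin{equation}\label{eq:sens}
|w_i^\ell|^p\le\sigma_i\le\Bigl(\sum_{\ell'}|w_i^{\ell'}|\Bigr)^p\le k^{p-1}\sum_{\ell'}|w_i^{\ell'}|^p,\qquad\text{and so}\qquad\sum_i\sigma_i\le k^p .
\end{equation}

The variance computation is replaced by two standard inequalities, also used for row sampling by \citet{cp15}. Let $\xi_1,\dots,\xi_N$ be independent random signs.
\begin{itemize}
\item {\it Symmetrization.} Let $X_j$ be independent random bounded functions on $V$, each with finitely many possible values. Then $\E\sup_v|\sum_j(X_j(v)-\E X_j(v))|\le2\E\sup_v|\sum_j\xi_jX_j(v)|$. To see this, replace each mean by an independent copy using Jensen's inequality, insert the signs by symmetry, and apply the triangle inequality.
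\item {\it Contraction} \citep[Theorem 4.12, after rescaling]{lt91}. Let $\Theta\subset\R^N$ be bounded, and let $\phi_j$ be $K_j$-Lipschitz with $\phi_j(0)=0$. Then $\E\sup_{\theta\in\Theta}|\sum_j\xi_j\phi_j(\theta_j)|\le2\E\sup_{\theta\in\Theta}|\sum_j\xi_jK_j\theta_j|$.
\end{itemize}

\begin{theorem}\label{thm:lp}
Let $p\ge1$ be a constant and $\epsilon,\delta\in(0,1)$. A vector $\hat x$ that satisfies $\|A\hat x-b\|_p\le(1+\epsilon)\min_x\|Ax-b\|_p$ with probability at least $1-\delta$ can be computed in time $O((T(A)\log n+\poly(d/\epsilon))\log(1/\delta))$.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:round}(a) and a union bound over the $q$ tests, $\E|I\setminus L|\le|I|/2$ in each round. So the layers again cover all rows with probability at least $3/4$.

Next fix $y$ with $Cy\in V$ and $|c_iy|^p=\sigma_i$. For $0<\lambda_i<\infty$,
\[
\Pr[\,i\in L\mid B\,]\le\min(1,1/\lambda_i)^q\le\lambda_i^{-p/2},\qquad
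\sigma_i\le\lambda_i^{p/2}\|By\|_2^p\le(\lambda_is)^{p/2}\|By\|_p^p .
\]
For other $\lambda_i$ we have $\sigma_i\Pr[i\in L\mid B]=0$, as before. Since $\E\|By\|_p^p\le s/|I|$, it follows that $\sigma_i\Pr[i\in L]\le s^{1+p/2}/|I|$. Let $i_j$ be the $j$-th index drawn for $S$, and put $\omega_j=|L_t|/r$ if it was drawn from $L_t$. Summing as in \eqref{eq:cancel} and using \eqref{eq:sens},
\begin{equation}\label{eq:lpvar}
\E\sum_j\omega_j^2\sigma_{i_j}^2=\frac1r\sum_t\E\Bigl[\,|L_t|\sum_{i\in L_t}\sigma_i^2\Bigr]\le\frac{Rs^{1+p/2}k^p}{r}.
\end{equation}

Let $Z=\sup_{v\in V}\bigl|\,\|Sv\|_p^p-\sum_t\sum_{i\in L_t}|v_i|^p\bigr|$. On $V$ we have $\|Sv\|_p^p=\sum_j\phi_j(v_{i_j})$, where $\phi_j(x)=\omega_j\min(|x|^p,\sigma_{i_j})$ is Lipschitz with constant $K_j=p\,\omega_j\sigma_{i_j}^{1-1/p}$. Apply symmetrization given the layers, and contraction given the sample. Then expand $v$ in the basis $(w^\ell)$, and use Cauchy--Schwarz together with $K_j|w^\ell_{i_j}|\le p\,\omega_j\sigma_{i_j}$. This gives
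\[
\E Z\le4\E\sup_{v\in V}\Bigl|\sum_j\xi_jK_jv_{i_j}\Bigr|\le4\sum_\ell\E\Bigl|\sum_j\xi_jK_jw^\ell_{i_j}\Bigr|\le4pk\Bigl(\E\sum_j\omega_j^2\sigma_{i_j}^2\Bigr)^{1/2}.
\]
By \eqref{eq:lpvar}, this is at most $\epsilon/32$ for $r=\lceil(128pk/\epsilon)^2Rs^{1+p/2}k^p\rceil$. So with probability at least $1/2$, the layers cover all rows and $Z\le\epsilon/8$. In that case a $(1+\frac\epsilon2)$-approximate minimizer of $\|S(Ax-b)\|_p$ solves the original problem to within a factor $(1+\frac\epsilon2)(1+\frac\epsilon8)/(1-\frac\epsilon8)\le1+\epsilon$.

It remains to solve the sampled problem, which has $N\le Rr$ rows. Write it as $\min_h\|Qh-f\|_p$, where the columns of $Q$ are an orthonormal basis of $\col(SA)$ and $f$ is the component of $Sb$ orthogonal to them. The $\ell_p$ and $\ell_2$ norms on $\R^N$ agree to within a factor $\sqrt N$. So the objective is Lipschitz with constant $K=\sqrt N$, its minimum is at least $\|f\|_2/\sqrt N$, and its minimizers lie in the ball of radius $D=N\|f\|_2$. Projected subgradient descent on this ball has additive error at most $KD/\sqrt J$ after $J$ steps \citep[Theorem 3.2]{bubeck15}. Thus $J=O(N^4/\epsilon^2)$ steps suffice.

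One run takes time $O(T(A)\log n+(d\log n/\epsilon)^c)$ for a constant $c$, and $(d\log n/\epsilon)^c\le(d/\epsilon)^{2c}+\log^{2c}n=\poly(d/\epsilon)+O(n)$. We repeat and keep the best solution, as in Theorem~\ref{thm:main}.
\end{proof}

\section{Applications}\label{sec:app}
{\bf Autoregression.}
Fitting an autoregressive model of order $d\le n$ to a series $a_1,\dots,a_{n+d}$ is the regression problem with $A_{ij}=a_{i+d-j}$ and $b_i=a_{i+d}$. Every entry can be read directly from the series. The vector $Ay$ is a segment of the convolution of $a$ with $y$, so the fast Fourier transform gives $T(A)=O(n\log n)$. By Theorem~\ref{thm:main} and \eqref{eq:time}, a $(1+\epsilon)$-approximate least squares fit is found with probability at least $1-\delta$ in time
\[
O\bigl((n+d^4/\epsilon^2)\log^2n\,\log(1/\delta)\bigr).
\]
The choice $\kappa=\Theta(\log n)$ described after Theorem~\ref{thm:main} lowers the leading term from $n\log^2n$ to $n\log^2n/\log\log n$, with an additive term that is still $\poly(d\log n/\epsilon)$.

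\end{document}
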